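# On the convergence of the proximal algorithm for tame functions and rectifiable costs to move

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the proximal algorithm in which the squared distance is replaced by increasing functions of a general cost $d(x,y)$. The objective and the cost are assumed definable in an o-minimal structure. The cost need not be continuous, symmetric or subadditive. We prove that a proximal sequence has finite length for $d$, whatever the step sizes, if it stays in a definable set whose definable arcs are rectifiable for $d$. For continuous costs on compact sets, this condition is also necessary for the conclusion to hold with all definable objectives and all increasing functions. The proof rests on a Łojasiewicz inequality for such costs. We deduce convergence results for Bregman proximal methods with certain degenerate or singular kernels. We also show that, for models definable in $\mathbb R_{\rm an,exp}$ with finitely many latent configurations, the posterior distributions of the EM algorithm converge whenever the likelihood stays bounded.

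**Keywords** Proximal algorithm · Łojasiewicz inequality · o-minimal structures · Bregman distances · EM algorithm

**Mathematics Subject Classification (2020)** 90C26 · 90C30 · 03C64

## 1 Introduction

The proximal algorithm of Martinet [16] and Rockafellar [20] was designed for convex problems. Attouch and Bolte [1] showed that convexity can be traded for the Łojasiewicz inequality. For a lower semicontinuous function that satisfies this inequality, is bounded below and is continuous on its domain, bounded proximal sequences have finite length and converge to critical points, provided that the steps stay between two positive constants.

Their motivation was a model of decision making in which an agent pays a cost for each move:
$$x^{k+1}\in\operatorname{argmin}\{f(y)+c(x^k,y):y\in X\}.$$
Their theorem treats the quadratic cost. We ask for which costs it remains true when $f$ is semialgebraic, subanalytic or, more generally, definable in an o-minimal structure.

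The Euclidean theory has since been extended to definable functions [5, 2], to arbitrary step sizes [6] and to abstract descent methods [3]. There are also results for variable metrics [14], quasi-distances [18, 4], and Bregman distances with a strongly convex kernel whose gradient is locally Lipschitz [7]. These arguments compare the cost with a norm from both sides, so that the Euclidean inequality can be used. Such a comparison fails for the relative entropy near the boundary of the orthant, for kernels whose Hessian vanishes or blows up, and for the cost behind the EM algorithm. Iterate convergence of Bregman methods is also the subject of the recent preprint of Chen, Fan and So [8].

Our main result (Theorem 2) replaces the comparison with a norm by a one-dimensional test. If definable arcs are rectifiable for a definable cost, then so are all proximal sequences of all definable functions. No regularity of the objective or of the cost is needed, and the step sizes are free. Theorem 3 gives a converse for continuous costs on compact sets. Theorem 4 gives rates for squared costs, when the steps stay between two positive constants and the values are bounded below.

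The tool is a Łojasiewicz inequality for general costs (Theorem 1). For the Euclidean distance it is the metric form of the inequality studied by Bolte, Daniilidis, Ley and Mazet [6]; see also Daniilidis and Drusvyatskiy [10]. We borrow two ideas: Kurdyka's selection of a curve of worst points [15], and the observation from [6] that a proximal step is a projection onto a sublevel set. Without a triangle inequality, however, a bound on slopes cannot be integrated into a bound on distances. We therefore select the worst jump together with the worst point.

Definability is used in an essential way. We make no claim for nondefinable functions that merely satisfy the Euclidean Łojasiewicz inequality. For the quadratic cost our results reduce to known ones.

## 2 The proximal algorithm

### 2.1 Preliminaries

The Euclidean norm is denoted by $|\cdot|$. We fix an o-minimal structure on the real field, and "definable" refers to it. A function with values in $[0,+\infty]$ is definable if its restriction to the set where it is finite is definable. Derivatives of definable functions are definable, as are suprema and infima of definable families. We use the following facts; see [13] for (O1) and (O2).

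- **(O1)** A definable real function on $(0,\varepsilon)$ is, on a smaller interval $(0,\varepsilon')$, of class $C^1$ and either constant or strictly monotone. A definable property of $s$ either holds for all small $s>0$ or fails for all small $s>0$.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** If the structure is polynomially bounded, a definable real function on $(0,\varepsilon)$ either vanishes near $0$ or is equivalent at $0$ to $cs^a$, with $c\ne0$ and $a\in\mathbb R$ [17].
- **(O4)** The structure $\mathbb R_{\rm an}$ of globally subanalytic sets is o-minimal and polynomially bounded. Its expansion $\mathbb R_{\rm an,exp}$ by the exponential is o-minimal. Every real function $g$ on $(0,\varepsilon)$ definable in $\mathbb R_{\rm an,exp}$ satisfies $|g(s)|\le\exp_N(1/s)$ near $0$ for some $N$, where $\exp_N$ is the $N$-th iterate of $\exp$ [12, 13].

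Semialgebraic functions, and restrictions to balls of real-analytic functions on $\mathbb R^n$, are definable in $\mathbb R_{\rm an}$.

**Definition 1** Let $X\subset\mathbb R^n$.

(i) A *cost* on $X$ is a function $d:X\times X\to[0,+\infty]$ with $d(x,x)=0$ for all $x$. We write $d(x,S)=\inf_{y\in S}d(x,y)$, with $\inf\emptyset=+\infty$.

(ii) An *arc* is a continuous definable map $\gamma:(0,\varepsilon)\to X$. It is travelled towards $0$.

(iii) The arc is *$d$-rectifiable* if, for every sequence $s_j$ decreasing strictly to $0$, there is $J$ such that
$$\sum_{j\ge J}d\big(\gamma(s_j),\gamma((0,s_{j+1}])\big)<+\infty .$$

**Remark 1** An arc is $d$-rectifiable as soon as there is a bounded nondecreasing function $\ell$ such that
$$d(\gamma(s),\gamma(t))\le\ell(s)-\ell(t)\qquad\text{for }0<t<s,\ s\text{ small}.\tag{1}$$
This is the form checked in all our examples. It passes to finite sums of costs and to smaller costs.

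### 2.2 Proximal algorithm

Let $f:X\to\mathbb R$. For an extended-real-valued function, take $X=\operatorname{dom}f$. We write $[f\le t]=\{x\in X:f(x)\le t\}$.

For each $k$, let $d_k$ be a cost on $X$. Let $\Gamma_k:[0,+\infty)\to[0,+\infty)$ be strictly increasing with $\Gamma_k(0)=0$, and put $\Gamma_k(+\infty)=+\infty$. We study sequences in $X$ such that
$$x^{k+1}\in\operatorname{argmin}\{f(y)+\Gamma_k(d_k(x^k,y)):y\in X\},\tag{2}$$
and we set $\delta_k=d_k(x^k,x^{k+1})$. The existence of the iterates is taken for granted. The algorithm of [1] corresponds to $d_k(x,y)=|x-y|$ and $\Gamma_k(v)=v^2/(2\lambda_k)$.

Our first two assumptions are:

$(\mathcal H_1)$ $X$ and $f$ are definable.

$(\mathcal H_2)$ There is a definable cost $d$ on $X$ such that $d_k\le d$ for all $k$.

The functions $d_k$ and $\Gamma_k$ need not be definable.

**Proposition 1** *Let $(x^k)$ satisfy (2). Then:*

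*(i) $f(x^{k+1})+\Gamma_k(\delta_k)\le f(x^k)$. In particular $\delta_k$ is finite, and $\delta_k=0$ if $f(x^{k+1})=f(x^k)$.*

*(ii) $\delta_k=d_k(x^k,[f\le f(x^{k+1})])$.*

*Proof* Taking $y=x^k$ in (2) gives (i). If $f(y)\le f(x^{k+1})$, then (2) gives $\Gamma_k(\delta_k)\le\Gamma_k(d_k(x^k,y))$. Hence $\delta_k\le d_k(x^k,y)$, which proves (ii). $\square$

**Remark 2** Property (2) is preserved when $X$ is replaced by a subset containing the sequence. Our assumptions therefore need only be checked on one such subset. For a bounded sequence, we may intersect $X$ with a ball.

## 3 Convergence analysis

### 3.1 Łojasiewicz inequality and examples

The main assumption does not involve $f$:

$(\mathcal H_3)$ Every arc in $X$ is $d$-rectifiable.

We call $\varphi:[0,\eta)\to[0,+\infty)$ *desingularizing* if $\varphi(r)=\int_0^r w$ for a positive, nonincreasing, integrable function $w$. Such a function is continuous, increasing and concave.

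**Lemma 1** *Let $E:\{(r,t):0<t<r<\eta\}\to[0,+\infty]$ be definable. After decreasing $\eta$, one of the following holds.*

*(a) There is a desingularizing $\varphi$ such that $E(r,t)\le\varphi(r)-\varphi(t)$ for $0<t<r<\eta$. If the structure is polynomially bounded, one can take $\varphi(r)=Cr^{1-\theta}$ with $\theta\in[0,1)$.*

*(b) There are continuous definable functions $\rho,\beta$ on $(0,\eta)$ such that*
$$0<\rho(r)<r,\qquad 0<\beta(r)<E(r,\rho(r)),$$
*and $\sum_j\beta(r_j)=+\infty$ for every sequence in $(0,\eta)$ satisfying $\rho(r_j)\le r_{j+1}\le r_j$.*

*Proof* We decrease $\eta$ whenever (O1) is used. The function $e(r)=\sup_{0<t<r}E(r,t)$ has a limit in $[0,+\infty]$ as $r\downarrow0$. If this limit is positive, take for $\beta$ a smaller positive constant. Then (O2) provides $\rho$, which is continuous by (O1), and (b) holds.

Assume now that $e(r)\to0$. The function $\chi(r)=r+e(r)$ is positive, definable and tends to $0$. So it is $C^1$ with $\chi'>0$ near $0$. Put
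$$\tilde E(u,v)=E(\chi^{-1}(u),\chi^{-1}(v)),$$
so that $\tilde E(u,v)\le u$. Consider the definable functions
$$\sigma(u)=\sup_{u/2\le v<u}\frac{\tilde E(u,v)}{u-v},\qquad\tau(u)=\min\{\sigma(u),1/u\}.$$
We may assume that $\tau$ is continuous and monotone.

*Case 1: $\tau$ is integrable near $0$.* The set $\{u:\sigma(u)\ge1/u\}$ then contains no interval $(0,\varepsilon)$, so $\sigma=\tau$ near $0$ by (O1). Let $\bar\sigma=\sigma$ if $\sigma$ is nonincreasing, and let $\bar\sigma$ be a constant upper bound of $\sigma$ near $0$ otherwise. We have
$$\tilde E(u,v)\le\sigma(u)(u-v)\le\int_v^u\bar\sigma\quad\text{if }v\ge u/2,$$
$$\tilde E(u,v)\le u\le2(u-v)\quad\text{if }v<u/2.$$
Hence $E(r,t)\le\int_t^r w$, where $w=(2+\bar\sigma\circ\chi)\chi'$ is positive, definable and integrable.

Near $0$, the function $w$ is either nonincreasing or bounded. In the second case we replace it by a constant upper bound. This gives (a). In a polynomially bounded structure, (O3) gives $w(r)\sim cr^a$ with $a>-1$. We may then replace $w$ by a multiple of $r^{-\theta}$, with $\theta=\max\{0,-a\}$.

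*Case 2: $\tau$ is not integrable near $0$.* Near $0$, the function $u\tau(u)$ is then monotone with values in $(0,1]$. It is either nondecreasing or has a positive finite limit at $0$. In both cases $v\tau(v)\le2u\tau(u)$ for $0<v\le u$ and $u$ small. Therefore
$$\tau(v)\le4\tau(u)\qquad\text{for }u/2\le v\le u.\tag{3}$$
Since $\sigma>\tau/2$, (O2) and (O1) give a continuous definable $\tilde\rho$, with $\tilde\rho(u)\in[u/2,u)$, such that
$$\tilde E(u,\tilde\rho(u))>\tilde\beta(u):=\tfrac12\tau(u)(u-\tilde\rho(u)).$$

Let $\tilde\rho(u_j)\le u_{j+1}\le u_j$ for all $j$. If $u_j$ has a positive limit, so does $\tilde\beta(u_j)$. If $u_j\to0$, we use (3) to get $\tilde\beta(u_j)\ge\frac18\int_{u_{j+1}}^{u_j}\tau$. In both cases $\sum\tilde\beta(u_j)=+\infty$. Thus (b) holds with $\rho=\chi^{-1}\circ\tilde\rho\circ\chi$ and $\beta=\tilde\beta\circ\chi$. $\square$

**Theorem 1 (Łojasiewicz inequality for a cost)** *Let $X$, $f$ and the cost $d$ be definable, and let $\bar r\in\mathbb R$. Assume that every arc satisfying $f(\gamma(s))=\bar r+s$ is $d$-rectifiable, as is the case under $(\mathcal H_3)$. Then there are $\eta>0$ and a desingularizing $\varphi$ such that*
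$$d(x,[f\le\bar r+t])\le\varphi(f(x)-\bar r)-\varphi(t)\tag{4}$$
*whenever $x\in X$ and $0<t<f(x)-\bar r<\eta$. If the structure is polynomially bounded, one can take $\varphi(r)=Cr^{1-\theta}$ with $\theta\in[0,1)$.*

*Proof* We may assume that $\bar r=0$. Apply Lemma 1 to
$$E(r,t)=\sup\{d(x,[f\le t]):x\in X,\ f(x)=r\},$$
with $\sup\emptyset=0$. Alternative (a) is the conclusion, so suppose that (b) holds. By (O2) and (O1), there is an arc $\gamma$ such that, for small $r$,
$$f(\gamma(r))=r,\qquad d(\gamma(r),[f\le\rho(r)])>\beta(r).$$
Take $r_0$ small and put $r_{j+1}=\rho(r_j)$. This sequence decreases strictly. Its limit is $0$, because $\rho$ is continuous and has no fixed point. Since $\gamma((0,r_{j+1}])\subset[f\le\rho(r_j)]$, we obtain
$$d\big(\gamma(r_j),\gamma((0,r_{j+1}])\big)>\beta(r_j).$$
As $\sum\beta(r_j)=+\infty$, the arc is not $d$-rectifiable, a contradiction. $\square$

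**Example 1** In each of the following cases, (1) holds on every arc, so that $(\mathcal H_3)$ is satisfied.

(a) Suppose that $d(x,y)\le|\Psi(x)-\Psi(y)|$, where $\Psi:X\to\mathbb R^m$ is definable and bounded, possibly discontinuous. The components of $\Psi\circ\gamma$ are bounded and monotone near $0$, which gives (1). On bounded sets this covers norms, as well as the anisotropic costs $(\sum_i|x_i-y_i|^{p_i})^{1/p}$ with $p=\min_ip_i>0$.

(b) Let $X$ be bounded, and let $h:\mathbb R^n\to\mathbb R$ be convex, $C^1$ and definable on balls. Put
$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle,\qquad d(x,y)=\sqrt{D_h(y,x)}.$$
Since $D_h(y,x)\le\langle\nabla h(y)-\nabla h(x),y-x\rangle$, case (a) applies with $\Psi(x)=(x,\nabla h(x))$.

(c) Let $X\subset[0,+\infty)^n$ be bounded and let $h(x)=\sum_i\phi_i(x_i)$. Assume that each $\phi=\phi_i$ is continuous on $[0,+\infty)$, definable on bounded intervals and $C^2$ on $(0,+\infty)$, with
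$$\phi''>0,\qquad\phi'(0^+)=-\infty,\qquad\int_0^1\sqrt{\phi''}<+\infty.$$
Examples are $u\log u$ and $-u^\alpha$ with $0<\alpha<1$, which are definable in $\mathbb R_{\rm an,exp}$. The kernel $-\log u$ is not covered. Set $D_\phi(0,0)=0$ and $D_\phi(b,0)=+\infty$ for $b>0$, and take $d(x,y)=\sqrt{D_h(y,x)}$.

It suffices to treat one coordinate $a(s)$ of an arc. If it vanishes near $0$, it contributes nothing. If it has a positive limit, then $\sqrt{D_\phi(a(t),a(s))}\le C|a(s)-a(t)|$, and $a$ is monotone.

Otherwise $a(s)$ decreases to $0$ as $s\downarrow0$. The function $\phi''$ is unbounded near $0$, hence decreasing there by (O1). With $\Lambda(u)=\int_0^u\sqrt{\phi''}$, we get for $0<b<a$ and $a$ small
$$D_\phi(b,a)=\int_b^a(u-b)\phi''(u)\,du\le\int_b^a(\Lambda(u)-\Lambda(b))\Lambda'(u)\,du=\tfrac12(\Lambda(a)-\Lambda(b))^2.$$
This gives (1). The cost may be unbounded on $X\times X$, because moving away from the boundary is expensive. Near the end of an arc, however, the coordinates that tend to $0$ only decrease.

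### 3.2 Convergence results

**Theorem 2 (Convergence result)** *Assume $(\mathcal H_1)$, $(\mathcal H_2)$, $(\mathcal H_3)$. Then every sequence satisfying (2) has finite length for its costs:*
$$\sum_{k=0}^{+\infty}d_k(x^k,x^{k+1})<+\infty.$$
*If moreover $d_k(x,y)\ge|\Phi(x)-\Phi(y)|$ for all $k$ and some map $\Phi:X\to\mathbb R^m$, then $(\Phi(x^k))$ has finite Euclidean length. If in addition $X$ is bounded and $\Phi$ extends to a continuous injective map on its closure, then $(x^k)$ converges.*

*Proof* The definable function $g=f/(1+|f|)$ is bounded and orders the points of $X$ as $f$ does. Let $\bar r$ be the limit of the nonincreasing sequence $g(x^k)$, and put $r_k=g(x^k)-\bar r$. If some $r_k$ vanishes, Proposition 1(i) shows that $\delta_j=0$ for all $j\ge k$. So assume that $r_k>0$ for all $k$.

Apply Theorem 1 to $g$. For $k$ large and $r_{k+1}<r_k$, Proposition 1(ii) and (4) give
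$$\delta_k\le d(x^k,[g\le\bar r+r_{k+1}])\le\varphi(r_k)-\varphi(r_{k+1}).$$
The resulting bound on $\delta_k$ also holds when $r_{k+1}=r_k$, since then $\delta_k=0$. Every $\delta_k$ is finite, so summation proves the first assertion.

The second assertion follows at once. For the last one, all cluster points of $(x^k)$ have the same image under $\Phi$, so they coincide. $\square$

**Remark 3** Definability alone does not give convergence, even for a continuous cost that dominates the distance. On the cylinder $X=\{(u,z)\in\mathbb C\times[0,1]:|u|=1\}$, put
$$f(u,z)=5z,\qquad T(u,z)=\Big(u\,\frac{1+iz}{\sqrt{1+z^2}},\ \frac z{1+z}\Big),$$
$$d(x,y)^2=|x-y|^2+10\min\{|y-x|,|y-Tx|\}.$$
These data are semialgebraic. The function $y\mapsto f(y)+|x-y|^2$ is Lipschitz on $X$ with constant $5+2\sqrt5<10$. Hence $f+d(x,\cdot)^2$ attains its minimum only in $\{x,Tx\}$. For $z>0$ the minimizer is $Tx$, because
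$$|x-Tx|^2\le2z^2<\frac{5z^2}{1+z}=f(x)-f(Tx).$$
Starting from $z_0=1$, we get $z_k=1/(k+1)$. The angles $\arctan z_k$ tend to $0$ and are not summable, so the iterates accumulate on a whole circle.

**Theorem 3 (Necessity of rectifiability)** *Let $X$ be compact and definable, and let $d$ be a real-valued continuous definable cost on $X$. Suppose that $(\mathcal H_3)$ fails. Then there are a compact definable $Y\subset X$, a continuous definable $f:Y\to\mathbb R$, functions $\Gamma_k(v)=v^{p_k}/\lambda_k$, and a sequence satisfying (2) on $Y$ with $d_k=d$, such that $\sum_k d(x^k,x^{k+1})=+\infty$.*

*Proof* Let $\gamma$ be an arc that is not $d$-rectifiable. It extends continuously to $0$ and is not constant near $0$. By (O1), it is injective on some interval $[0,a]$. Put $Y=\gamma([0,a])$, $f(\gamma(s))=s$, and
$$E(r,t)=\min_{0\le u\le t}d(\gamma(r),\gamma(u))=d\big(\gamma(r),\gamma((0,t])\big).$$
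Alternative (a) of Lemma 1 would make $\gamma$ rectifiable, so (b) holds.

Choose $r_0\in(0,\eta)$, and suppose that $x^k=\gamma(r)$ has been constructed, with $r=r_k$. The function $E(r,\cdot)$ is continuous and nonincreasing, and it vanishes at $r$. So there are $\rho(r)<t_1<t_2<r$ with $E(r,t_1)=\beta(r)$ and $E(r,t_2)=\beta(r)/2$. Set
$$\Gamma_k(v)=\frac{t_2-t_1}2\Big(\frac v{\beta(r)}\Big)^{p_k}.$$
Since $E(r,\rho(r))>\beta(r)$, we can choose $p_k$ so large that $\Gamma_k(E(r,\rho(r)))>r$.

Let $x^{k+1}=\gamma(r_{k+1})$ be a minimizer in (2). The minimal value is at most $t_1+\Gamma_k(\beta(r))<t_2$. Hence $r_{k+1}<t_2$, and so $\delta_k\ge E(r,t_2)=\beta(r_k)/2$. Moreover $r_{k+1}>\rho(r_k)$, since otherwise the minimal value would exceed $r$. By (b), $\sum\delta_k=+\infty$. $\square$

We now return to the step sizes used in [1]. A large jump must then be paid for by the objective, which allows us to weaken $(\mathcal H_3)$.

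**Theorem 4 (Rate of convergence)** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$. Let $(x^k)$ satisfy (2) with $\Gamma_k(v)=v^2/(2\lambda_k)$ and $0<\lambda_-\le\lambda_k\le\lambda_+<+\infty$. Suppose that $\bar r=\lim f(x^k)$ is finite, and that every arc satisfying $f(\gamma(s))=\bar r+s$ is rectifiable for the cost*
$$\hat d(x,y)=\min\{d(x,y),|f(x)-\bar r|^{1/2}\}.$$
*(This holds under $(\mathcal H_3)$.) Put $\Delta_k=\sum_{j\ge k}\delta_j$.*

*(i) $\Delta_0<+\infty$ and $f(x^k)-\bar r=o(1/k)$.*

*(ii) Suppose that (4) holds for $\hat d$ with $\varphi(r)=Cr^{1-\theta}$ and $\theta\in[\frac12,1)$. Such a $\theta$ exists if the structure is polynomially bounded. Then*
$$\Delta_k=O(Q^k)\ \text{ for some }Q\in(0,1)\ \text{ if }\theta=\tfrac12,\qquad \Delta_k=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)\ \text{ if }\theta>\tfrac12 .$$

*Proof* Put $r_k=f(x^k)-\bar r$. As before, we may assume that $r_k>0$ for all $k$. Apply Theorem 1 to $\hat d$. Inequality (4) is preserved when $\varphi'$ is increased. We may therefore assume that $\varphi(r)\ge\sqrt r$ near $0$ and, in the power case, that $\theta\ge\frac12$. For $k$ large and $0<t<r_k$, we have
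$$\min\{d(x^k,[f\le\bar r+t]),\sqrt{r_k}\}\le\varphi(r_k)-\varphi(t).\tag{5}$$
Proposition 1 gives both $\delta_k\le d(x^k,[f\le\bar r+r_{k+1}])$ and $\delta_k\le\sqrt{2\lambda_+r_k}$. With $M=\max\{1,\sqrt{2\lambda_+}\}$, it follows that $\delta_k\le M(\varphi(r_k)-\varphi(r_{k+1}))$. Hence, for $k$ large,
$$\Delta_k\le M\varphi(r_k).\tag{6}$$

Next, let $\kappa=\min\{\frac12,\lambda_-\}$ and $a_k=r_k/\varphi(r_k)\le\sqrt{r_k}$. Take $t=r_k-\kappa a_k^2\in[r_k/2,r_k)$. Concavity gives $\varphi(t)\ge t\varphi(r_k)/r_k$, so
$$\varphi(r_k)-\varphi(t)\le\kappa a_k<\sqrt{r_k}.$$
By (5), $d(x^k,[f\le\bar r+t])\le\kappa a_k$. Testing (2) with points of this sublevel set yields
$$r_{k+1}\le t+\frac{\kappa^2a_k^2}{2\lambda_-}\le r_k-\frac\kappa2\,\frac{r_k^2}{\varphi(r_k)^2}.\tag{7}$$
Thus $1/r_{k+1}-1/r_k\ge\kappa/(2\varphi(r_k)^2)\to+\infty$. Together with (6), this proves (i).

In the power case, (7) reads $r_k-r_{k+1}\ge c\,r_k^{2\theta}$ with $c>0$. If $\theta=\frac12$, then $r_k$ decays geometrically. If $\theta>\frac12$, the convexity of $r\mapsto r^{1-2\theta}$ gives
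$$r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)c,$$
so $r_k=O(k^{-1/(2\theta-1)})$. In both cases (ii) follows from (6). $\square$

### 3.3 Two applications

**Corollary 1 (Bregman proximal algorithm)** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and the kernel $h$ be definable on balls, in the same structure. Let $\lambda_k>0$ be arbitrary, and let $(x^k)$ be a bounded sequence in $\operatorname{dom}f\cap\operatorname{dom}h$ such that*
$$x^{k+1}\in\operatorname{argmin}\{f(y)+\lambda_k^{-1}D_h(y,x^k):y\in\operatorname{dom}h\}.$$

*(i) Let $h:\mathbb R^n\to\mathbb R$ be strictly convex and $C^1$. If $h$ is strongly convex on bounded sets, then $(x^k)$ has finite length. If instead $\nabla h$ is locally Lipschitz, then $(x^k)$ converges. In both cases, if $f$ is lower semicontinuous and $\lambda_k\not\to0$, then $0$ is a Fréchet subgradient of $f$ at the limit $x^\infty$.*

*(ii) Let $h$ be as in Example 1(c), with domain $[0,+\infty)^n$. Then $(x^k)$ has finite length. Suppose also that $f$ is locally Lipschitz on $\mathbb R^n$, that $x^0$ has positive coordinates, and that $\sum\lambda_k=+\infty$. Then some Clarke subgradient $g$ of $f$ at the limit $x^\infty$ satisfies $g_i\ge0$ and $g_ix_i^\infty=0$ for all $i$.*

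*Proof* Let the closed ball $B(0,R)$ contain the sequence, and take $X=\operatorname{dom}f\cap\operatorname{dom}h\cap B(0,R)$. Theorem 2 and Example 1(b), (c) give
$$\sum_k\sqrt{D_h(x^{k+1},x^k)}<+\infty.$$
This implies finite length when $h$ is strongly convex on bounded sets. That includes case (ii), where $\phi_i''(0^+)=+\infty$.

Suppose that $\nabla h$ is $L$-Lipschitz on $B(0,3R)$. For $x,y\in B(0,R)$, the point $z=y-(\nabla h(y)-\nabla h(x))/L$ lies in $B(0,3R)$. The descent lemma applied to $D_h(\cdot,x)$ gives
$$0\le D_h(z,x)\le D_h(y,x)-\frac1{2L}|\nabla h(y)-\nabla h(x)|^2.$$
So Theorem 2 applies with $\Phi=\nabla h/\sqrt{2L}$, which is injective by strict convexity.

For the last claim in (i), take a subsequence along which $\lambda_k\ge\lambda>0$. Passing to the limit in $f(x^{k+1})\le f(y)+D_h(y,x^k)/\lambda$ gives
$$f(x^\infty)\le f(y)+D_h(y,x^\infty)/\lambda\quad\text{for all }y.$$
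The claim follows, since $D_h(y,x^\infty)=o(|y-x^\infty|)$.

For the last claim in (ii), the iterates have positive coordinates, because $f$ is locally Lipschitz and $\phi_i'(0^+)=-\infty$. Hence $(\nabla h(x^k)-\nabla h(x^{k+1}))/\lambda_k$ is a Clarke subgradient of $f$ at $x^{k+1}$. The weighted averages of these vectors are
$$\frac{\nabla h(x^0)-\nabla h(x^N)}{\lambda_0+\dots+\lambda_{N-1}}.$$
The Clarke subdifferential is upper semicontinuous with compact convex values. So these averages have a cluster point $g$ that is a Clarke subgradient at $x^\infty$. Finally, $\phi_i'(x_i^N)$ is bounded above, and it is bounded when $x_i^\infty>0$. This gives $g_i\ge0$ and $g_ix_i^\infty=0$. $\square$

**Remark 4** The convergence and finite length assertions extend to the Bregman proximal gradient method of [7]. Write $f=f_0+f_1$, with $f_1$ differentiable, $|D_{f_1}|\le LD_h$ and $\lambda_kL\le\kappa<1$. Linearizing $f_1$ amounts to using (2) with $\Gamma_k(v)=v^2/\lambda_k$ and $d_k^2=D_h-\lambda_kD_{f_1}$. This cost satisfies $(1-\kappa)D_h\le d_k^2\le2D_h$. For particular kernels these conclusions may overlap with [8], and we claim no priority for those cases.

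We turn to the EM algorithm [11]. Its proximal interpretation is known; see Chrétien and Hero [9] and Tseng [21]. Let $P\subset\mathbb R^n$ be a set of parameters. For $i=1,\dots,m$, let $p_i(x)\ge0$ be the joint likelihood of the data and of the $i$-th latent configuration. Assume that the likelihood $L=\sum_ip_i$ is positive on $P$, and let $q=(p_1,\dots,p_m)/L$ be the posterior distribution. With the convention $0\log0=0$, an EM sequence satisfies
$$x^{k+1}\in\operatorname{argmax}\Big\{\sum_iq_i(x^k)\log p_i(y):y\in P\Big\}.$$

**Corollary 2 (EM algorithm)** *Let $P$ and the $p_i$ be definable in $\mathbb R_{\rm an,exp}$. Let $(x^k)$ be an EM sequence such that $L_\infty=\sup_kL(x^k)$ is finite. Then*
$$\sum_k|q(x^{k+1})-q(x^k)|<+\infty,\qquad\log L_\infty-\log L(x^k)=o(1/k).$$
*In particular, $q(x^k)$ has a limit $q^\infty$. If $P$ and the $p_i$ are globally subanalytic, then $|q(x^k)-q^\infty|=O(k^{-\nu})$ for some $\nu>0$.*

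*Proof* Put $I(a,b)=a\log(a/b)-a+b$, with $I(0,b)=b$ and $I(a,0)=+\infty$ for $a>0$. From $\log u\le u-1$ we get, with $0/0=0$,
$$0\le I(a,b)\le(a-b)^2/b.\tag{8}$$
Let $d(x,y)^2=\sum_iI(q_i(x),q_i(y))$, the Kullback–Leibler divergence of the two posteriors. The function maximized by EM differs by a constant from $\log L(y)-d(x^k,y)^2$. In particular, $L(x^k)$ is nondecreasing. By Remark 2, the sequence satisfies (2) with
$$X=\{x\in P:L(x^0)\le L(x)\le L_\infty\},\quad f=\log(L_\infty/L),\quad d_k=d,\quad\Gamma_k(v)=v^2,$$
and $\bar r=0$. Pinsker's inequality gives $|q(x)-q(y)|\le\sqrt2\,d(x,y)$. By Theorem 4, it remains to check (1) for $\hat d$ on an arc with $f(\gamma(s))=s$.

If $t<s/2$, then $\hat d(\gamma(s),\gamma(t))\le\sqrt s\le4(\sqrt s-\sqrt t)$.

Let $s/2\le t<s$, and consider one coordinate $a=q_i\circ\gamma$. If it vanishes near $0$, it contributes nothing. If it has a positive limit, then $a$ is monotone and (8) gives $\sqrt{I(a(s),a(t))}\le C|a(s)-a(t)|$. Otherwise $a(s)$ decreases to $0$ as $s\downarrow0$. We claim that in this case
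$$\log(1/a(s/2))\le a(s)^{-1/2}\qquad\text{for small }s.\tag{9}$$

If not, the opposite inequality holds on some interval $(0,s_0]$, by (O1). The numbers $A_j=1/a(2^{-j}s_0)\ge1$ then tend to $+\infty$ and satisfy $A_{j+1}\ge\exp\sqrt{A_j}$. Hence $A_{j+2}\ge\exp A_j$ from some index $j_0$ on, and $A_{j_0+2l}\ge\exp_l(1)$ for all $l$. But (O4) gives $A_{j_0+2l}\le\exp_N(2^{j_0+2l}/s_0)$ for a fixed $N$ and all large $l$. These two bounds are incompatible as $l\to+\infty$, which proves (9).

If $a(t)\ge a(s)/2$, then (8) gives
$$\sqrt{I(a(s),a(t))}\le\frac{a(s)-a(t)}{\sqrt{a(t)}}\le3\big(\sqrt{a(s)}-\sqrt{a(t)}\big).\tag{10}$$
If $a(t)<a(s)/2$, then $I(a(s),a(t))\le a(s)\log(1/a(s/2))\le\sqrt{a(s)}$ by (9). Therefore
$$\sqrt{I(a(s),a(t))}\le a(s)^{1/4}\le7\big(a(s)^{1/4}-a(t)^{1/4}\big).$$
Each bound obtained is the increment of a bounded nondecreasing function. Adding these functions gives (1), and Theorem 4(i) applies.

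In the globally subanalytic case, $f$ is definable in $\mathbb R_{\rm an}$, since $L$ ranges on $X$ in a compact subinterval of $(0,+\infty)$. Keep the same $d_k$, but use in $(\mathcal H_2)$ the larger cost
$$\Big(\sum_i\frac{(q_i(x)-q_i(y))^2}{q_i(y)}\Big)^{1/2},$$
which is definable in $\mathbb R_{\rm an}$. On arcs of this structure, (O3) gives $a(t)\ge a(s)/C$ for $s/2\le t<s$ and $s$ small. The second inequality in (10) therefore holds for all such $t$, with another constant. The other cases are unchanged, so Theorem 4(ii) gives the rate. $\square$

**Remark 5** Corollary 2 applies to Gaussian mixtures on a finite sample, along any run with bounded likelihood. It also applies to every Baum–Welch run started at positive likelihood for a hidden Markov model with finitely many states and outputs. There the $p_i$ are polynomials and $L\le1$, so the polynomial rate holds as well.

In both models, the usual update formulas are rational functions of $q(x^k)$, whose denominators are powers of expected counts. Each parameter therefore converges when the corresponding expected count has a positive limit. We claim nothing about the other parameters.

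The convergence results for general EM sequences that we know of either concern cluster points or require compactness, interiority or isolation assumptions; see [22, 21] and, for an approach through definability, [19]. In Corollary 2 the parameters may be unbounded, the maximizers need not be unique, and the posteriors may approach the boundary of the simplex.
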